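\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}[thm]{Property}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[LOSSES IN CRITICAL $M/GI/m/n$ QUEUES]{LOSSES IN CRITICAL $M/GI/m/n$ QUEUES:\\ AGEING CONDITIONS AND THE FACTOR $\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the $M/GI/m/n$ queueing system with arrival rate equal to its service capacity. Let $c_{m,n}$ be the expected number of losses in a busy period, divided by its Markovian value $m^m/m!$. Abramov stated that, for $n\geq1$, this ratio is independent of $n$, is at least 1 for NBU service times, and is at most 1 for NWU service times. We show that all three statements fail for every $m\geq2$: within either class, the vectors $(c_{m,1},\ldots,c_{m,N})$ fill a neighbourhood of $(1,\ldots,1)$. We also show that the NWU bound cannot be restored with any constant smaller than $\pi$. Given $\varepsilon>0$, for every sufficiently large $m$ there is an absolutely continuous NWU distribution with $c_{m,n}>\pi-\varepsilon$ for all large $n$. Without the NWU requirement, one finitely supported distribution serves for all large $m$. Whether $\pi$ can be exceeded is left open.
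\end{abstract}
\maketitle

\section{Introduction}

\noindent In this paper, $M/GI/m/n$ denotes the first-come-first-served system with $m$ servers, $n$ waiting places and Poisson input of rate $\lambda$. The service time distribution is $G$, with mean $1/\mu$. Unless stated otherwise the load is critical, $\lambda=m\mu$. Let $L_{m,n}$ be the number of customers lost during a busy period, and put
\[
c_{m,n}(G)=\frac{m!}{m^m}\,\E L_{m,n}.
\]

This ratio equals 1 in three known cases. The first is $m=1$, with any $G$ and $n$ (Abramov \cite{A97}, Righter \cite{R}, Wolff \cite{W}). The second is exponential $G$, with any $m$ and $n$ (Pek\"oz, Righter and Xia \cite{PRX}). The third is $n=0$, by the Erlang--Sevastyanov formula \cite{S}.

The remaining case, $m\geq2$ and $n\geq1$, is the subject of Abramov \cite{A}. Write $\overline G=1-G$. A distribution is NBU if $\overline G(x+y)\leq\overline G(x)\overline G(y)$ for all $x,y\geq0$, and it is NWU if the reverse inequality holds. Theorem 4.1 of \cite{A} states that $c_{m,n}(G)$ does not depend on $n\geq1$. Theorem 4.2 there states that it is at least 1 in the class NBU and at most 1 in the class NWU. We take up the following question. \textit{What do these ageing conditions imply for the losses, and how large can $c_{m,n}(G)$ be?}

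Near the exponential distribution they imply no relation at all among finitely many of these ratios. For any $m\geq2$ and $N\geq1$, the numbers $c_{m,1},\ldots,c_{m,N}$ can be given arbitrary values sufficiently close to 1, both by an NBU and by an NWU distribution (Theorem \ref{T1}). Thus both theorems of \cite{A} are false for every $m\geq2$.

One might hope that the NWU inequality survives with a constant slightly larger than 1. Our main result, Theorem \ref{T2}, shows that any such constant must be at least $\pi$:
\[
\liminf_{m\to\infty}\ \sup_{G\in\mathrm{NWU}}\ \liminf_{n\to\infty}\ c_{m,n}(G)\ \geq\ \pi .
\]
We do not prove a matching upper bound.

The example has many widely separated service times, and its mechanism is roughly as follows. The system can be empty only if, one longest service time earlier, its queue was short. The queue can be short only if no group of slow classes has taken the servers needed by the faster classes. This forces a random walk, indexed by the classes, to stay below a barrier. The reflection principle contributes $\sqrt{2/\pi}$ and Stirling's formula contributes $\sqrt{2\pi}$. Their quotient is $\pi$.

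The closest earlier results concern the probability of no delay in the Halfin--Whitt regime. It is known explicitly for exponential service times \cite{HW}, for these with an added atom at zero \cite{Wh}, and for constant ones \cite{JMM}. Goldberg \cite{G} bounds it from below, near the critical load, in terms of three moments. We need an upper bound exactly at the critical load. There the event is rare, so all errors must be controlled relative to the idle capacity. Our recursion for the queue length is a form of those of Reed \cite{Re} and Gamarnik and Mom\v{c}ilovi\'c \cite{GM}. Service times of very different sizes, and atoms at zero, were used to build extreme multiserver examples by Gupta, Harchol-Balter, Dai and Zwart \cite{GHDZ}.

The paper has the following plan. Section \ref{S2} treats small perturbations of the Markovian system. Section \ref{S3} contains the main construction, in the system with an infinite waiting room. The two theorems are proved in Section \ref{S4}. Section \ref{S5} gives a consequence for stable queues and an open question.

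\section{The $M/M/m/n$ queueing system and its perturbations}\label{S2}

\noindent Start the system empty at time 0, and let $\Theta$ be the end of its first busy period. Let $Q(t)$ be the number of customers present and $I(t)=(m-Q(t))^+$ the number of idle servers. For finite $n$ we have $\E\Theta<\infty$. We apply Wald's identity as Wolff \cite{W} does for one server. On average $\lambda\E\Theta$ customers arrive by time $\Theta$, and $\mu\E\int_0^\Theta(m-I(t))\,dt$ are served. Since $\lambda=m\mu$,
\begin{equation}\label{wald}
\E L_{m,n}=\mu\,\E\int_0^\Theta I(t)\,dt=\frac1m\sum_{k=0}^{m-1}(m-k)\frac{p_k}{p_0},
\end{equation}
where $p_k$ is the stationary probability that $k$ customers are present.

Fix $m\geq2$. For a measurable function $v$ with $\|v\|_\infty\leq1/2$, let $G_v$ be the distribution with hazard rate $1+v(x)$. In the stationary $M/M/m/n$ system with $\mu=1$, condition on $Q=i$, where $1\leq i<m$. Let $f_{i,n}$ be the density of the elapsed service time of a randomly chosen customer.

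\begin{lem}\label{L1}
The ratio $c_{m,n}(G_v)$ is continuous in $v$ in the supremum norm, and
\[
c_{m,n}(G_v)=1+\int_0^\infty v(x)\kappa_n(x)\,dx+o(\|v\|_\infty).
\]
Here $\kappa_n(x)=\sum_{i=1}^{m-1}\omega_i\,(e^{-x}-f_{i,n}(x))$, and the weights $\omega_i>0$ do not depend on $n$.
\end{lem}

\begin{proof}
In the system with service distribution $G_v$, let $F_i^v$ be the law of the elapsed service time of a random customer given $Q=i$. Let $F^v$ be the law with density $\mu\overline G_v$. Then $\mu=1+\int v\,dF^v$. Equating the rates of crossings between levels $i-1$ and $i$ gives $\lambda p_{i-1}=ip_i(1+\int v\,dF_i^v)$ for $1\leq i<m$. So \eqref{wald} becomes
\begin{equation}\label{exact}
c_{m,n}(G_v)=\frac{m!}{m^{m+1}}\sum_{k=0}^{m-1}(m-k)\frac{m^k}{k!}\prod_{i=1}^k\frac{1+\int v\,dF^v}{1+\int v\,dF^v_i}.
\end{equation}
This equals 1 when $v=0$.

The laws $F^v$ and $F_i^v$ are continuous in $v$ in total variation. For $F^v$ this is clear. For $F_i^v$, suppose that $\|v-v'\|_\infty\leq\delta$. The two systems can be coupled so that they separate at rate $O(\delta)$. From any state, each empties within unit time with probability bounded away from zero, so $\E\Theta^2$ is uniformly bounded. By the Cauchy--Schwarz inequality, the expected occupation measures of a cycle differ by $O(\sqrt\delta)$.

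Expanding \eqref{exact} at $v=0$ now proves the lemma, with
$\omega_i=m!\,m^{-m-1}\sum_{k=i}^{m-1}(m-k)m^k/k!$.
\end{proof}

\begin{lem}\label{L2}
The functions $\kappa_1,\kappa_2,\ldots$ are analytic, vanish at 0 and are linearly independent.
\end{lem}

\begin{proof}
In the Markovian system $p_k=p_0m^k/k!$ for $k\leq m$, and $p_k=p_m$ for $k\geq m$. Service starts that leave $k$ customers in the system occur at rate
\[
a_k=mp_{k-1}1\{k\leq m\}+mp_{k+1}1\{m\leq k<m+n\}.
\]
A service lasts longer than $x$ with probability $e^{-x}$. While it lasts, $Q$ is a birth-and-death process on $\{1,\ldots,m+n\}$ with birth rate $m$ and death rate $\min(k,m)-1$. Let $A_n$ be its generator. A reversible measure is given by $s_k=kp_k$ for $k\leq m$ and $s_{m+j}=mp_m(1-1/m)^{-j}$. With $u_n(k)=a_k/s_k$, reversibility gives
\[
f_{i,n}(x)=\frac{e^{-x}}{ip_i}\sum_k a_k\,e^{xA_n}(k,i)=e^{-x}\,(e^{xA_n}u_n)(i),\qquad 1\leq i<m.
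\]
Since $u_n(k)=1$ for $k<m$, the analytic function $\kappa_n$ vanishes at 0. Also $u_0\equiv1$, so $\kappa_0\equiv0$.

The vectors $u_n$ and $u_{n+1}$ agree below level $m+n$, and
\[
u_{n+1}(m+n)-u_n(m+n)=(1-1/m)^n.
\]
The rows of $A_n$ and $A_{n+1}$ also agree below that level. A path of at most $n+1$ steps from a level $i<m$ reaches $m+n$ only by $n+1$ births from $m-1$. Hence, for $n\geq0$,
\[
\kappa_{n+1}(x)-\kappa_n(x)=-\omega_{m-1}m^{n+1}\Big(1-\frac1m\Big)^n\frac{x^{n+1}}{(n+1)!}+O(x^{n+2}),\qquad x\to0.
\]
These differences vanish to distinct orders, so they are linearly independent. Therefore so are $\kappa_1,\kappa_2,\ldots$.
\end{proof}

\section{$M/GI/m/\infty$ queueing systems}\label{S3}

\noindent For the critical system with an infinite waiting room, define
\[
\ell_m(G)=\mu\,\E\int_0^\Theta I(t)\,dt .
\]
Infinite values of $\Theta$ and of $\ell_m(G)$ are allowed. If $G$ has an atom at zero, a customer with zero service time who finds the system empty produces a busy period of length zero.

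\begin{lem}\label{L3}
Let $G_k\to G$ weakly, $\mu_k\to\mu$, $\lambda_k\to m\mu$ and $n_k\to\infty$, where $n_k=\infty$ is allowed. Then the corresponding $m$-server systems satisfy
\[
\liminf_{k\to\infty}\ \mu_k\,\E\int_0^{\Theta_k}I_k(t)\,dt\geq\ell_m(G).
\]
\end{lem}

\begin{proof}
Couple the systems so that every arrival time and every service time converges almost surely. None of the first $i$ customers is lost once $n_k\geq i$. Their service starts and departures are continuous functions of their arrival and service times. Hence $I_k(t)\to I(t)$ for almost every $t$.

In the limit system, almost surely, each customer of the first busy period other than the first arrives strictly before the last departure among its predecessors. Any finite number of these strict inequalities hold for all large $k$, so $\liminf\Theta_k\geq\Theta$. Apply Fatou's lemma.
\end{proof}

The next lemma is the main step of the paper.

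\begin{lem}\label{L4}
For every $\varepsilon>0$ there is a distribution $H$, supported on finitely many positive integers, such that
\[
\liminf_{m\to\infty}\frac{m!}{m^m}\,\ell_m(H)>\pi-\varepsilon .
\]
\end{lem}

\begin{proof}
We first describe $H$ and the equations of the system. The estimate is then divided into five properties.

\medskip
\textit{The distribution.} Fix $0<\eta\leq1/8$. An integer $K$, depending only on $\eta$, is chosen in \eqref{refl} below. Take integers
\[
1=T_1<w_1<T_2<w_2<\cdots<T_K<w_K<w<w'<T_{K+1}=b,
\]
with $w$ a multiple of $T_K$. Each one after $T_1$ is sufficiently large in terms of $\eta$, $K$ and those preceding it. We call this \textit{separation}. Every use of it below asks only that a later member of the chain be large in terms of earlier ones. Finally, $m$ is large in terms of all these parameters.

Customers of class $j$ have service time $T_j$ and arrive at rate $\lambda_j=m\rho_j/T_j$, where
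\[
\rho_1=\cdots=\rho_K=\frac{1-\eta}{K},\qquad \rho_{K+1}=\eta.
\]
Class $K+1$ is called \textit{long} and is also denoted by the index $*$. Let $\lambda=\sum_j\lambda_j$, and let $H$ give mass $g_j=\lambda_j/\lambda$ to $T_j$. Then $H$ does not depend on $m$, the load is critical, and $g_jT_j=\rho_j/\mu$. Since $g_i\leq\lambda_i/\lambda_1$,
\begin{equation}\label{g}
\sum_{i>j}g_i\leq\frac{2K}{T_{j+1}}.
\end{equation}
In particular, $g_1\geq1/2$ by separation.

Below, $C$ denotes absolute constants. The terms $O(\cdot)$ and $o(\cdot)$ have deterministic bounds, which may depend on all parameters other than $m$. We write $\|\cdot\|$ for the $L^2$ norm under the law of the input.

\medskip
\textit{The invariant measure.} While the total work exceeds $mb$, all servers are busy and the work is a compound Poisson process with zero mean drift. So the work keeps returning to $[0,mb]$. From there the system empties if nobody arrives for time $mb$. Hence $\Theta<\infty$ almost surely.

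Join independent cycles into a trajectory on the whole line, with a cycle starting at 0. For a nonnegative functional $f$, let $f_t$ be its value on the trajectory seen from time $t$. Define a $\sigma$-finite measure by
\[
\M[f]=\lambda\,\E\int_0^\Theta f_t\,dt.
\]
We write $\M[f;\cA]$ for $\M[f1_{\cA}]$. Three standard facts are used.
\begin{itemize}
\item[(a)] $\M$ is shift invariant. Indeed, $\int_0^sf_t\,dt$ and $\int_\Theta^{\Theta+s}f_t\,dt$ have the same law.
\item[(b)] The input after any fixed time has its usual law and is independent of the earlier history, in the sense that $\M$ is a product measure.
\item[(c)] Given the number of customers present at a fixed time, the service times of those waiting are independent with law $H$.
\end{itemize}
Facts (b) and (c) hold because $Q(t)$ and the event $\{t<\Theta\}$ depend neither on later arrivals nor on services not yet begun. We have
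\[
\M(Q(0)=0)=1,\qquad \iota:=\M[I(0)]=m\,\ell_m(H).
\]
We may assume that $\iota<\infty$.

\medskip
\textit{The equations.} From now on the system is observed at integer times. Let $q(t)$ be the number of customers waiting, of whom $q_j(t)$ are of class $j$. Let $Z_j(t)$ count the class $j$ arrivals in $(t-T_j,t]$. Put
\[
\xi_j(t)=m\rho_j-Z_j(t),\qquad \xi(t)=\sum_j\xi_j(t),
\]
so that $\|\xi(t)\|=\sqrt m$. A class $j$ customer is present at $t$ if and only if it arrived in $(t-T_j,t]$ or was waiting at $t-T_j$. Since $Q=m+q-I$,
\begin{equation}\label{rec}
q(t)+\xi(t)=I(t)+\sum_jq_j(t-T_j).
\end{equation}
Put
\[
D_j(t)=\sum_{k=0}^{T_j-1}q_j(t-k),\qquad D_S=\sum_{j\leq K}D_j,\qquad D=D_S+D_*.
\]
Then $D_j(t)-D_j(t-1)=q_j(t)-q_j(t-T_j)$, and \eqref{rec} gives
\begin{equation}\label{cons}
\sum_{s<u\leq t}I(u)=\sum_{s<u\leq t}\xi(u)+D(t)-D(s).
\end{equation}

Call a random variable \textit{fresh} if it is a function of the input after time $-2b$. Split $\sum_jZ_j(u)=Z^{\rm new}(u)+Z^{\rm old}(u)$ according to whether the arrival came after $-2b$ or not. Define
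\begin{align*}
\Xi(t)&=\sum_{-2b<u\leq t}\big(\E Z^{\rm new}(u)-Z^{\rm new}(u)\big),\\
U&=D(-2b)-\sum_{-2b<u<-b}\big(m-\E Z^{\rm new}(u)-Z^{\rm old}(u)\big).
\end{align*}
Then $\Xi$ is fresh, while $U$ is determined by the history up to $-2b$. For $u\geq-b$ the increment $\Xi(u)-\Xi(u-1)$ equals $\xi(u)$. By \eqref{cons},
\begin{equation}\label{U}
\sum_{-2b<u\leq t}I(u)=\Xi(t)-U+D(t),\qquad t\geq-b.
\end{equation}
Every customer counted in $D(-2b)$ or $Z^{\rm old}(u)$ is present at time $-2b$. Therefore $U\leq2bQ(-2b)$. Set $\sigma=b\sqrt{\eta m}$.

\begin{property}\label{P1}
For all $y\geq1$,
\[
\M(U\leq y\sigma)\leq\frac{130\,y\,\iota}{\sqrt{\eta m}}.
\]
In particular, $\M(Q(0)\leq2mb)=O(\iota)$.
\end{property}

\begin{proof}
First let $y$ be an integer. Put $T=(64y^2+1)b$ and $\Xi=\Xi(T-2b)$. This is a centred Poisson integral whose integrand is bounded by $b$. Each long arrival in the first $T-b$ time units contributes exactly $b$. So the variance $V$ of $\Xi$ is at least $64y^2\sigma^2$, and
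\[
\E\Xi^4\leq3V^2+b^2V\leq4V^2.
\]
H\"older's inequality gives $\E|\Xi|\geq\sqrt V/2$. Hence $\E\Xi^+\geq2y\sigma$ and $\E(\Xi-y\sigma)^+\geq y\sigma$. By \eqref{U}, (a) and (b),
\[
T\iota\geq\M[(\Xi-U)^+]\geq y\sigma\,\M(U\leq y\sigma).
\]
This is the first bound with the constant 65. Rounding $y$ up covers real $y\geq1$. The second bound follows from $U\leq2bQ(-2b)$ and (a).
\end{proof}

Let $h=m^{1/4}$. Let $\cE_t$ be the event that $q_*(t)=0$ and
\begin{equation}\label{comp}
|q_j(s)-g_jq(s)|\leq\tfrac12g_jq(s)+h\qquad\text{for all $j$ and all }t-b\leq s\leq t.
\end{equation}

\begin{property}\label{P2}
We have $e^m\leq\M(\cE_0)+o(\iota/\sqrt m)$.
\end{property}

\begin{proof}
Suppose that $Q(b)=0$. Then $Z_j(b)=0$ for all $j$. This is an event of probability $e^{-m}$ for the input after time 0. Also $q_*(0)=0$. At most $m$ customers depart per unit time, so $Q(s)\leq2mb$ for $-b\leq s\leq0$. By (a) and (b),
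\[
1\leq e^{-m}\,\M\big(q_*(0)=0,\ Q(s)\leq2mb\text{ for }-b\leq s\leq0\big).
\]
By (c) and Hoeffding's inequality, given $Q(s)$, the bound \eqref{comp} fails for class $j$ at time $s$ with probability at most $2e^{-4g_jh}$. Sum over $j$ and $s$, and apply Property \ref{P1}.
\end{proof}

We record two estimates for the remaining steps. On $\cE_t$ we have $q(t)=O(h)$. By \eqref{rec}, $q_1(s-1)\leq q(s)+\xi(s)$. Together with \eqref{comp} and $g_1\geq1/2$, this gives $q(s-1)\leq4(q(s)+|\xi(s)|+h)$ for $t-b<s\leq t$. Hence, on $\cE_t$ and for $r\leq b$,
\begin{equation}\label{back}
\max_{0\leq k\leq r}q(t-k)\leq B_r(t)+O(h),\qquad B_r(t):=4^r\sum_{k=0}^{r-1}|\xi(t-k)|.
\end{equation}
Note that $\|B_r(t)\|\leq r4^r\sqrt m$.

Next, let $J$ consist of $l$ consecutive integers, all within distance $d$ of $t$. For $1\leq j\leq K$,
\begin{equation}\label{avg}
\Big\|\frac1l\sum_{u\in J}\xi(u)-\sum_{i>j}\xi_i(t)\Big\|^2\leq m\Big(\frac{T_j}{l}+\frac{2d}{T_{j+1}}\Big).
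\end{equation}
Indeed, the classes are independent. For $i\leq j$, the variance of $\sum_{u\in J}Z_i(u)$ is at most $T_i$ times its mean $lm\rho_i$. For $i>j$, we have $\|\xi_i(u)-\xi_i(t)\|^2\leq2\lambda_id$.

Now put $\cA=\cE_1\cup\cdots\cup\cE_w$, and define the fresh variables
\[
\Gamma=T_K\sum_{t=1}^wB_{T_K}(t),\qquad
\cN=1+\frac{\Gamma}{\sigma}+\frac1\sigma\max_{-b\leq t\leq b}|\Xi(t)|.
\]
We claim that $\|\cN\|\leq6$. By separation, $\|\Gamma\|\leq\sigma$. The long class contributes at most $3\sigma$ to $\|\max|\Xi|\|$, by the triangle inequality. For a class $j\leq K$, split the sum defining $\Xi$ by residues modulo $T_j$. Each of the $T_j$ parts has at most $4b/T_j$ terms, which are independent and centred with variance at most $m$. By Doob's inequality the class contributes at most $4\sqrt{bmT_j}$. These $K$ contributions total at most $\sigma$, by separation. This proves the claim.

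\begin{property}\label{P3}
For $1\leq\tau\leq w$, on $\cE_\tau$ we have
\begin{equation}\label{long}
D_S(\tau)\leq\Gamma+O(h),\qquad
\frac1{w'}\sum_{\tau-b<u\leq\tau-b+w'}q_*(u)\leq C\eta^{3/2}\sqrt m\,\cN.
\end{equation}
Moreover, every fresh $X\geq0$ satisfies
\begin{equation}\label{star}
\M[X;\cA]\leq\frac{C\iota}{\sqrt{\eta m}}\,\|X\|.
\end{equation}
\end{property}

\begin{proof}
Work on $\cE_\tau$. By \eqref{back},
\begin{equation}\label{end}
D_S(\tau)+\sum_{\tau-T_K<u\leq\tau}q_*(u)\leq\sum_{\tau-T_K<u\leq\tau}q(u)\leq\Gamma+O(h).
\end{equation}
This contains the first part of \eqref{long}.

Let $\widehat D=\max_{\tau-b\leq s\leq\tau}D_S(s)$, and let $\tau-b<t\leq\tau-T_K$. By the definition of $D_j$ and by \eqref{comp},
\[
\sum_{\tau-b<s\leq t+T_K}D_S(s)\geq\sum_{j\leq K}T_j\sum_{\tau-b<u\leq t}q_j(u)
\geq\frac{1-\eta}{2\mu}\sum_{\tau-b<u\leq t}q(u)-O(h).
\]
On the other hand, $q_*(u)\leq\frac{3\eta}{2\mu b}\,q(u)+h$. Since $3/(1-\eta)\leq4$,
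\begin{equation}\label{qstar}
\sum_{\tau-b<u\leq t}q_*(u)\leq\frac{4\eta}{b}\,(t-\tau+b+T_K)\,\widehat D+O(h).
\end{equation}
Take $t=\tau-T_K$ and add \eqref{end}. This gives
\begin{equation}\label{Dtau}
D(\tau)\leq\Gamma+4\eta\widehat D+O(h).
\end{equation}

By \eqref{cons}, $D_S(u)-D_S(u-1)\geq-\xi(u)-q_*(u)$. Sum this over $s<u\leq\tau$, where $s\geq\tau-b$, to obtain
\[
D_S(s)\leq D(\tau)+\Xi(\tau)-\Xi(s).
\]
As $4\eta\leq1/2$, this and \eqref{Dtau} show that $\widehat D\leq C\sigma\cN$ and $D(\tau)\leq C\sigma\cN$. The second part of \eqref{long} is now \eqref{qstar} with $t=\tau-b+w'$.

Finally, the left side of \eqref{U} is nonnegative, so $U\leq\Xi(\tau)+D(\tau)$. Thus $U\leq C\sigma\cN$ on $\cA$. Condition on the input after $-2b$, and use (b) and Property \ref{P1}. This gives
\[
\M[X;\cA]\leq\frac{C\iota}{\sqrt{\eta m}}\,\E[X\cN].
\]
The Cauchy--Schwarz inequality yields \eqref{star}.
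\end{proof}

The next property says that, once the queue is short, the capacity left free by the long class appears as idle time.

\begin{property}\label{P4}
We have $\M[\xi_*(0)^+;\cA]\leq(1+C\eta)\,\iota$.
\end{property}

\begin{proof}
On $\cE_\tau$, where $1\leq\tau\leq w$, apply \eqref{cons} to $(\tau,\tau+w']$. Discarding nonnegative terms gives
\[
\sum_{u=1}^{w+w'}I(u)\geq\sum_{\tau<u\leq\tau+w'}\xi(u)-D_S(\tau)-\sum_{\tau<u\leq\tau+w'}q_*(u-b).
\]
The left side is nonnegative. So by \eqref{long}, on $\cA$,
\[
\xi_*(0)^+\leq\frac1{w'}\sum_{u=1}^{w+w'}I(u)+X,
\]
where
\[
X=\sum_{t=1}^w\Big|\frac1{w'}\sum_{t<u\leq t+w'}\xi(u)-\xi_*(0)\Big|+\frac{\Gamma}{w'}+C\eta^{3/2}\sqrt m\,\cN .
\]
The variable $X$ is fresh. By \eqref{avg} with $j=K$ and by separation, $\|X\|\leq C\eta^{3/2}\sqrt m$ and $w/w'\leq\eta$. Integrate over $\cA$ and apply \eqref{star}.
\end{proof}

We now choose $K$. Put
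\[
Y(t)=\max_{1\leq j\leq K}\Big(-\sum_{j<i\leq K}\xi_i(t)\Big).
\]
The law of $Y(t)$ depends only on $\eta$, $K$ and $m$. It is that of the maximum of a centred unit-rate Poisson process over the points $k(1-\eta)m/K$, $0\leq k<K$. Let $K$ and $m$ both tend to infinity. By the invariance principle, $Y(t)/\sqrt m$ converges in law to the maximum of a Brownian motion on $[0,1-\eta]$. By the reflection principle, this maximum has a density bounded by
\[
\alpha=\sqrt{\frac{2}{\pi(1-\eta)}}<1.
\]
The distribution functions therefore converge uniformly. We fix $K$ so that, for all large $m$,
\begin{equation}\label{refl}
\mathrm P\{Y(t)\leq y\sqrt m\}\leq\alpha y+\eta^2\qquad\text{for all }y\geq0.
\end{equation}

\begin{property}\label{P5}
We have
\[
\M(\cE_0)\leq\frac{\alpha}{\sqrt m}\,\M[\xi_*(0)^+;\cA]+\frac{C\eta\,\iota}{\sqrt m}.
\]
\end{property}

\begin{proof}
Work on $\cE_t$, where $1\leq t\leq w$, and fix $j\leq K$. By \eqref{back},
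\[
\sum_{i\leq j}\big(D_i(t)-D_i(t-w_j)\big)\leq\sum_{i\leq j}D_i(t)\leq T_jB_{T_j}(t)+O(h).
\]
By \eqref{g}, \eqref{comp} and \eqref{back},
\[
\sum_{i>j}\big(D_i(t)-D_i(t-w_j)\big)\leq\sum_{i>j}\ \sum_{t-w_j<u\leq t}q_i(u)\leq\frac{3Kw_j}{T_{j+1}}B_{w_j}(t)+O(h).
\]
Apply \eqref{cons} to $(t-w_j,t]$. Its left side is nonnegative, so
\[
\sum_{i>j}\xi_i(t)\geq-R_j(t)-O(h),
\]
where
\[
R_j(t)=\frac{T_j}{w_j}B_{T_j}(t)+\frac{3K}{T_{j+1}}B_{w_j}(t)
+\Big|\frac1{w_j}\sum_{t-w_j<u\leq t}\xi(u)-\sum_{i>j}\xi_i(t)\Big|.
\]
This holds for every $j\leq K$. Hence $Y(t)\leq\xi_*(0)+R(t)$ on $\cE_t$, with
\[
R(t)=\sum_{j\leq K}R_j(t)+|\xi_*(t)-\xi_*(0)|+O(h).
\]
Here we take the last term to be its deterministic bound, so that $R(t)$ is fresh. By \eqref{avg} and separation, $\|R(t)\|\leq\eta^4\sqrt m$ for large $m$. We also have
\begin{equation}\label{ind}
1_{\cE_t}\leq1\big\{Y(t)\leq\xi_*(0)^++\eta^2\sqrt m\big\}+\frac{R(t)}{\eta^2\sqrt m}.
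\end{equation}

Let $\Delta$ be the supremum distance between the empirical distribution function of $Y(1),\ldots,Y(w)$ and the distribution function of $Y(0)$. Along each residue class modulo $T_K$, the $Y(t)$ are independent and identically distributed. For a sample of size $l$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} bounds the probability of a distance above $x$ by $2e^{-2lx^2}$. So the $L^2$ norm of that distance is at most $l^{-1/2}$. Averaging over the residue classes gives $\|\Delta\|\leq\sqrt{T_K/w}\leq\eta^2$.

Average \eqref{ind} over $t$ and use \eqref{refl}. The result is
\[
\frac1w\sum_{t=1}^w1_{\cE_t}\leq1_{\cA}\Big(\frac{\alpha\,\xi_*(0)^+}{\sqrt m}+X\Big),
\qquad X=2\eta^2+\Delta+\frac1w\sum_{t=1}^w\frac{R(t)}{\eta^2\sqrt m}.
\]
The variable $X$ is fresh and $\|X\|\leq4\eta^2$. By (a), the left side has integral $\M(\cE_0)$. Apply \eqref{star}.
\end{proof}

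Properties \ref{P2}, \ref{P4} and \ref{P5} show that, for all large $m$,
\[
e^m\leq\big(\sqrt{2/\pi}+C\eta\big)\frac{\iota}{\sqrt m}=\big(\sqrt{2/\pi}+C\eta\big)\sqrt m\,\ell_m(H).
\]
Since $m^m/m!\sim e^m/\sqrt{2\pi m}$, we obtain
\[
\liminf_{m\to\infty}\frac{m!}{m^m}\,\ell_m(H)\geq\frac{\sqrt{2\pi}}{\sqrt{2/\pi}+C\eta}.
\]
The constant $C$ is absolute, so the right side exceeds $\pi-\varepsilon$ when $\eta$ is small. This proves Lemma \ref{L4}.
\end{proof}

\section{Theorems on losses in $M/GI/m/n$ queueing systems}\label{S4}

\noindent We first apply the results of Section \ref{S2}.

\begin{thm}\label{T1}
Let $\lambda=m\mu$, $m\geq2$, $N\geq1$ and $0<\gamma\leq1/2$. There is a neighbourhood of $(1,\ldots,1)$ in $\mathbb R^N$ in which every point equals
\[
\big(c_{m,1}(G),\ldots,c_{m,N}(G)\big)
\]
for some NBU distribution $G$, and also for some NWU distribution $G$. The hazard rates of these distributions can be taken between $1-\gamma$ and $1+\gamma$.
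\end{thm}

\begin{proof}
By Lemma \ref{L2}, the derivatives $\kappa_1',\ldots,\kappa_N'$ are linearly independent on $(1,2)$. So there are smooth functions $\varphi_1,\ldots,\varphi_N$, with compact support in $(1,2)$, such that
\[
\int\varphi_j'\kappa_n\,dx=-\int\varphi_j\kappa_n'\,dx=1\{j=n\}.
\]
Choose $r>0$ so that $|\sum_jt_j\varphi_j|\leq1$ for all $t\in\mathbb R^N$ with $|t|\leq r$. Next choose $0<\delta<1$ so small that $|\sum_jt_j\varphi_j'|\leq3/\delta$ for these $t$, and so that the vector $\beta$ with coordinates
\[
\beta_n=\frac3\delta\int_0^\delta\kappa_n(x)\,dx
\]
satisfies $|\beta|\leq r/4$. This is possible because $\kappa_n(0)=0$. Put
\[
\psi_t(x)=3\min(x/\delta,1)+\sum_jt_j\varphi_j(x).
\]

The function $\psi_t$ is subadditive. If $x,y\geq\delta$, then $\psi_t(x+y)\leq4\leq\psi_t(x)+\psi_t(y)$. If $x<\delta$, then $\psi_t(x+y)-\psi_t(y)\leq3x/\delta=\psi_t(x)$, since $\psi_t$ has Lipschitz constant $3/\delta$.

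For $0<|a|\leq\gamma\delta/3$, define $G$ by
\[
\overline G(x)=\exp\{-x-a\psi_t(x)\}.
\]
Its hazard rate $1+a\psi_t'$ lies in $[1-\gamma,1+\gamma]$. It is NWU for $a>0$ and NBU for $a<0$. By Lemma \ref{L1}, the map
\[
\Psi(t)=a^{-1}\big(c_{m,n}(G)-1\big)_{1\leq n\leq N}
\]
is continuous, and it tends to $t+\beta$ uniformly on $|t|\leq r$ as $a\to0$.

Fix $a$, of either sign, so small that $|\Psi(t)-t|\leq r/2$. For $|z|\leq r/2$, the map $t\mapsto z+t-\Psi(t)$ sends the ball $|t|\leq r$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(t)=z$. So every point within $|a|r/2$ of $(1,\ldots,1)$ is attained.
\end{proof}

For $m=2$, formula \eqref{wald} says that $\E L_{2,n}-1$ is $\mu$ times the expected time with exactly one busy server in a busy period. Theorem \ref{T1} therefore also disproves the comparison of these times in \cite[Lemma 3.1]{A}.

\begin{thm}\label{T2}
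Let $\lambda=m\mu$ and $\varepsilon>0$. There are an integer $m_0$ and a distribution $H$, supported on finitely many positive integers, such that the following hold for every $m\geq m_0$.
\begin{itemize}
\item[(i)] For all sufficiently large $n$, the system with service distribution $H$ satisfies
\[
\E L_{m,n}>(\pi-\varepsilon)\frac{m^m}{m!}.
\]
\item[(ii)] The same is true for some absolutely continuous NWU service distribution, which may depend on $m$.
\end{itemize}
\end{thm}

\begin{proof}
Take $H$ from Lemma \ref{L4}, and choose $m_0$ so that $\ell_m(H)>(\pi-\varepsilon)m^m/m!$ for $m\geq m_0$. By \eqref{wald} and Lemma \ref{L3}, every $G$ satisfies $\liminf_n\E L_{m,n}\geq\ell_m(G)$. This proves (i). For (ii), fix $m$. We modify $H$ in three steps, keeping the strict lower bound on $\ell_m$.

First we add a tail. Let $b$ be the largest atom of $H$, and let $g_*$ be its mass. For $0<\theta<g_*$, put $\overline H_\theta(x)=\overline H(x)$ for $x<b$, and
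\[
\overline H_\theta(x)=\theta^k\qquad\text{for }kb\leq x<(k+1)b,\quad k\geq1.
\]
As $\theta\to0$, $H_\theta$ converges to $H$ together with its mean. By Lemma \ref{L3} we can fix $\theta$ so that the lower bound holds for $\ell_m(H_\theta)$.

Second, we add an atom at zero by setting $\overline F=\theta\overline H_\theta$. Let $kb\leq x<(k+1)b$ and $lb\leq y<(l+1)b$, with $k,l\geq0$. Then
\[
\overline F(x+y)\geq\overline F\big((k+l+1)b\big)=\theta^{k+l+2}\geq\overline F(x)\overline F(y),
\]
so $F$ is NWU. Passing from $H_\theta$ to $F$ divides $\lambda$ and $\mu$ by $\theta$ and leaves the stream of customers with positive service times unchanged. With an infinite waiting room, the other customers delay nobody. The mean idle period is multiplied by $\theta$. The busy period has length zero with probability $1-\theta$, and otherwise it is that of the system with $H_\theta$. So $\E\int_0^\Theta I(t)\,dt$ is multiplied by $\theta$, and $\ell_m(F)=\ell_m(H_\theta)$.

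Third, we remove the atoms. Let $\Lambda(0)=0$ and $\Lambda(x)=-\log\overline F(x)$ for $x>0$. This function is nondecreasing and subadditive, and $\Lambda(x)\geq s_0x$ with $s_0=b^{-1}\log(1/\theta)$. For $s\geq s_0$, put
\[
\Lambda_s(x)=\inf_{0\leq y\leq x}\{\Lambda(y)+s(x-y)\}.
\]
Then $\Lambda_s$ is nondecreasing, subadditive and Lipschitz, with $\Lambda_s(0)=0$ and $\Lambda_s(x)\geq s_0x$. So $F_s=1-e^{-\Lambda_s}$ is an absolutely continuous NWU distribution. As $s\to\infty$, $\Lambda_s(x)$ increases to $\Lambda(x-)$ for $x>0$. Thus $F_s$ converges weakly to $F$, and the means converge by dominated convergence. By Lemma \ref{L3}, the lower bound holds for $\ell_m(F_s)$ when $s$ is large.
\end{proof}

\section{Stable queues and an open question}\label{S5}

\noindent The same example applies to the $M/GI/m/\infty$ system with load $\rho=\lambda/(m\mu)<1$. There $\E\int_0^\Theta I(t)\,dt=m(1-\rho)\E\Theta$. So Lemma \ref{L3} gives
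\[
\liminf_{\rho\uparrow1}\ m\mu(1-\rho)\,\E\Theta\geq\ell_m(G).
\]
For exponential service times the limit is $m^m/m!$. Take either distribution of Theorem \ref{T2}, with $m\geq m_0$ and $\rho$ close enough to 1. The mean busy period is then more than $\pi-\varepsilon$ times that of the $M/M/m$ queue with the same arrival and service rates.

We have not shown that $c_{m,n}(G)$ is bounded uniformly in $m$, $n$ and $G$. If it is, Theorem \ref{T2} shows that the best constant is at least $\pi$, even within the class NWU. It is natural to ask whether that constant equals $\pi$.

\end{document}
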